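# Symmetry is the only generic obstruction to Heisenberg-limited learning with two or more static fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Static fields allow a Hamiltonian to be learned in the Heisenberg limit when every qubit can be addressed along every axis. We ask which other families of static fields are sufficient, and whether anything is lost by keeping their amplitudes constant in time. We answer both questions for generic Hamiltonians on a fixed number of qubits. With any two or more linearly independent controls, static fields reach the Heisenberg limit for every quantity that is invariant under the symmetries of the controls. All other quantities remain at the standard quantum limit, even with arbitrarily strong time-dependent amplitudes. With a single control, static fields are strictly weaker than switched ones, apart from one explicit exception. The proof rests on an inverse spectral theorem valid for every family of at least two controls. It follows from a Lefschetz theorem for the complexified energy-level diagram.

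---

Learning a Hamiltonian $H$ to precision $\epsilon$ takes total evolution time at least of order $\epsilon^{-1}$, the Heisenberg limit. Free evolution reveals eigenvalues at this rate, but eigenvectors only at the standard quantum limit $\epsilon^{-2}$ [1,2]. Interleaved gates remove the obstruction [3,4]. Brahmachari, Zhu, Marvian and Tong [5] showed that static fields also remove it on $n=O(1)$ qubits. Shin, Lee, Marvian and Tong [6] extended this to lattices, up to logarithmic factors.

Both static protocols use strong fields that can be set independently on each qubit and along each axis. Their analysis relies on the fields selecting a tomographically complete collection of product bases. Many devices offer much less, for example one uniform magnetic field. Dutkiewicz, O'Brien and Schuster [2] asked whether such global control can suffice.

In this Letter we treat all control families at once. Fix linearly independent traceless Hermitian operators $V_1,\dots,V_r$ on $\mathbb C^d$, with $d=2^n$. The available Hamiltonians are
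$$H(x)=H+\sum_{a=1}^r x_aV_a .$$
Let $G$ be the group of unitaries commuting with every $V_a$, and put
$$\operatorname{dist}_G(H,H')=\min_{U\in G}\|H'-UHU^\dagger\|.$$
A property holds for *generic* $H$ if it holds outside a proper real algebraic subset of the space $\mathcal H$ of traceless Hermitian matrices.

**Theorem 1.** *Let $r\ge2$, and let $\mathcal A\subset\mathbb R^r$ be any nonempty open set of allowed amplitudes. There is a proper algebraic subset $\mathcal E\subset\mathcal H$ with the following property. For every compact $\mathcal K\subset\mathcal H\setminus\mathcal E$ and all $\epsilon,\delta\in(0,\frac12)$, a non-adaptive protocol returns $\hat H$ with $\operatorname{dist}_G(\hat H,H)\le\epsilon$, with probability at least $1-\delta$, for every $H\in\mathcal K$. Moreover:*

1. *The total evolution time is $O(\epsilon^{-1}\log(1/\delta))$.*
2. *There are $O(\log(1/\epsilon)\log(1/\epsilon\delta))$ experiments, with product inputs and single-qubit measurements.*
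3. *Each experiment applies one of at most $d^2-1$ fixed static settings $x\in\mathcal A$.*
4. *State preparation and measurement (SPAM) errors below a constant threshold are tolerated.*

*The constants depend on the controls, $\mathcal A$ and $\mathcal K$.*

Conjugation by $G$ accounts for $\mu=\dim G-1$ of the $4^n-1$ parameters. Theorem 1 recovers all the others. Some examples follow, for $n\ge2$.

| Controls | $r$ | Remaining parameters $\mu$ |
|---|---|---|
| Uniform field $\sum_j\gamma_j\vec\sigma_j$, distinct nonzero $\gamma_j$ | 3 | $0$ |
| $\sum_j\sigma^x_j$ and a gradient $\sum_j j\,\sigma_j^z$ | 2 | $0$ |
| Uniform field $\sum_j\vec\sigma_j$ | 3 | $\frac1{n+1}\binom{2n}n-1$ |
| $\sigma^z_1,\dots,\sigma^z_n$ | $n$ | $2^n-1$ |
| $\sigma_1^x$ and $\sigma_1^z$ | 2 | $4^{n-1}-1$ |

Thus a static uniform field on distinguishable spins gives every coefficient of a generic Hamiltonian in the Heisenberg limit. On two identical spins it misses exactly one of the fifteen parameters.

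The second result shows that the remaining parameters are out of reach, and that the hypothesis $r\ge2$ is needed. When $r=1$, let $m_1,m_2,\dots$ be the eigenvalue multiplicities of $V_1$, and set
$$g=\sum_{i<j}m_im_j-d+1 .$$
This is positive unless some $m_i=d-1$.

**Theorem 2.** *Consider possibly adaptive protocols that succeed with probability at least $2/3$ throughout a small fixed neighborhood of $H_0$.*

*(a) Let $f$ be a real polynomial on $\mathcal H$ that is not $G$-invariant. For generic $H_0$, estimating $f(H)$ to precision $\epsilon$ requires time $\Omega(\epsilon^{-2})$. This holds for any $r$, even with time-dependent amplitudes of unlimited strength.*

*(b) Let $r=1$ and $g>0$. For generic $H_0$, reaching $\operatorname{dist}_G(\hat H,H)\le\epsilon$ with static fields of unlimited strength requires time $\Omega(\epsilon^{-2})$. Periodic switching between two amplitudes achieves it in time $O(\epsilon^{-1})$.*

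For $r\ge2$ this gives a complete dichotomy. Near a generic Hamiltonian, a nonconstant polynomial costs $\Theta(\epsilon^{-1})$ if it is $G$-invariant. Otherwise it costs $\Theta(\epsilon^{-2})$, the rate of ordinary process tomography. Pulse shaping changes neither exponent.

Part (a) is an instance of the mechanism found in [1,2]. The main work is to exclude every other obstruction. Call $H$ and $H'$ *isospectral* if $H(x)$ and $H'(x)$ have the same spectrum for all $x$. Let $W=\operatorname{span}_{\mathbb C}\{I,V_1,\dots,V_r\}$, and let $\kappa$ be the codimension of $\{(w,[v]):wv=0\}$ in $W\times\mathbb P^{d-1}$.

**Theorem 3.** *Let $r\ge2$ and let $H$ be generic.*

*(a) The Hamiltonians isospectral to $H$ form finitely many $G$-orbits, each of dimension $\mu$.*

*(b) If $\kappa\ge4$, they are exactly the operators $\Theta H\Theta^{-1}$, where $\Theta$ is unitary or antiunitary and commutes with every $V_a$.*

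*The condition $\kappa\ge4$ holds whenever $n\ge3$, $r\ge3$ and the controls are sums of single-qubit operators.*

The closest earlier result is due to Reichstein and Vistoli [7]. They proved finiteness up to conjugation when $H$ and at least two controls are *all* in general position. Physical controls are highly degenerate, and Theorem 3 allows them to be arbitrary. When $W$ consists of all diagonal matrices, (b) reduces to a known fact about principal minors [8].

On the physics side, Burgarth and Ajoy [9] recover couplings from the level shifts caused by rank-one fields. O'Connor *et al.* [10] give a rank condition for quadratic growth of the Fisher information at a given Hamiltonian; here we determine the corresponding generic rank for every family of at least two controls. Identification with time-dependent control is studied in [11], and other forms of restricted access in [12].

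*The Setup.* An experiment prepares a state, evolves it once under $H(x)$, and measures. It is *static* if $x$ is constant during the evolution. The cost $T$ is the worst-case sum of the evolution times. The lower bounds allow arbitrary states, ancillas and measurements, with classical adaptivity between experiments. A SPAM error of size $\eta$ changes each outcome probability by at most $\eta$.

*Phase estimation experiment.* The eigenstates of $H(x)$ need not resemble product states, so the measured signal contains many frequencies. A fixed linear combination of its values at nearby times isolates any one of them, with an error that does not grow with time. Robust phase estimation [13] then gives every energy gap in the Heisenberg limit.

*Learning protocol.* As in [5], we fit a Hamiltonian to the measured gaps. The fit is stable by Theorem 3, whose proof has three steps.

1. The eigenvectors form a line bundle on the hypersurface $\det(H(x)-E)=0$. This construction is classical [14]. For Hermitian families, we show that the bundle determines $H$ up to $G$.
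2. The variety of eigenvectors is a generic linear section of $W\times\mathbb P^{d-1}$ under the map $(w,[v])\mapsto[v:wv]$. The linear subspace is the graph of $-H$, so genericity is required of $H$ alone.
3. For $r\ge2$ and $d\geq 3$, a Lefschetz theorem makes this variety simply connected. Its line bundles therefore cannot be deformed.

For $r=1$ the hypersurface is a curve, and line bundles on curves move in continuous families [15]. This is the origin of Theorem 2(b).

*Error and time analysis.* Gaps known to precision $O(\epsilon)$ determine $H$ locally to precision $\epsilon$, up to $G$. Tomography at constant precision selects the correct neighborhood. Complete proofs are in the Supplemental Material.

*Discussions.* Unlike the guarantee of [5], Theorem 1 excludes a null set of Hamiltonians, and this cannot be avoided. For one qubit with weak controls $\sigma^x,\sigma^z$, the Hamiltonians $\sigma^z\pm s\sigma^y$ are isospectral. By Section III, distinguishing them with static fields takes time $\Omega(s^{-2})$.

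We give no bound on how the constants or the classical running time grow with $n$. Genericity refers to all $4^n-1$ coefficients, so a family of local Hamiltonians could lie inside $\mathcal E$. Deciding when this happens remains open.

## References

[1] S. Pang and T. A. Brun, Phys. Rev. A **90**, 022117 (2014).

[2] A. Dutkiewicz, T. E. O'Brien and T. Schuster, Quantum **8**, 1537 (2024).

[3] H.-Y. Huang, Y. Tong, D. Fang and Y. Su, Phys. Rev. Lett. **130**, 200403 (2023).

[4] M. Shin, J. Lee and C. Oh, arXiv:2604.27838; M. Shin and Y. Tong, arXiv:2609.26596.

[5] S. Brahmachari, S. Zhu, I. Marvian and Y. Tong, arXiv:2601.10380.

[6] M. Shin, J. Lee, I. Marvian and Y. Tong, arXiv:2609.27181.

[7] Z. Reichstein and A. Vistoli, arXiv:1602.08623.

[8] R. Loewy, Linear Algebra Appl. **78**, 23 (1986).

[9] D. Burgarth and A. Ajoy, arXiv:1705.07725.

[10] E. O'Connor, J. He, M. G. A. Paris and M. G. Genoni, arXiv:2607.06410.

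[11] D. Burgarth and K. Yuasa, Phys. Rev. Lett. **108**, 080502 (2012).

[12] S. Chen, J. Cotler and H.-Y. Huang, arXiv:2510.08499; S. Liu *et al.*, arXiv:2610.02157; W. Gong *et al.*, arXiv:2610.06709.

[13] S. Kimmel, G. H. Low and T. J. Yoder, Phys. Rev. A **92**, 062315 (2015).

[14] A. Beauville, Michigan Math. J. **48**, 39 (2000).

[15] V. Vinnikov, Math. Ann. **296**, 453 (1993).

[16] M. Goresky and R. MacPherson, *Stratified Morse Theory* (Springer, 1988).

[17] C. Hanselka, J. Algebra **487**, 340 (2017).

[18] J. S. Cotler, G. R. Penington and D. H. Ranard, arXiv:1702.06142.

[19] C. Pearcy, Pacific J. Math. **12**, 1425 (1962).

---

# Supplemental Material

## Notations

Matrix norms are operator norms. We write $G\cdot H$ for the conjugation orbit and $\mathcal T_H$ for its tangent space at $H$. The group $G$ is the unitary group of a finite-dimensional $*$-algebra, so it is compact and connected. Scalars act trivially, so every orbit has dimension at most $\mu$.

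Dimensions of complex varieties are complex, and dimensions of subsets of $\mathcal H$ are real. Line bundles and their isomorphisms are algebraic. We use freely that a semialgebraic null set lies in a proper algebraic set.

## I. The phase estimation experiment

Let $F_1(H),\dots,F_N(H)\in SU(d)$ be the propagators of finitely many fixed control sequences. They are analytic in $H$, and $F_j(UHU^\dagger)=UF_j(H)U^\dagger$ for $U\in G$. In the static case $F_j=e^{-i\tau H(x_j)}$, and each power of $F_j$ is a single static evolution.

Fix $\rho=|0^n\rangle\langle0^n|$ and $O=\sigma_1^z$. Call $H_0$ *regular* if the following hold.

- **(R1)** For each $j$, the ratios $z_a/z_b$ ($a\ne b$) of the eigenvalues of $F_j(H_0)$ differ from each other and from $1$.
- **(R2)** In the eigenbasis of each $F_j(H_0)$, all off-diagonal entries of $\rho$ and $O$ are nonzero.
- **(R3)** The differentials of all these eigenvalues with respect to $H$ have common kernel $\mathcal T_{H_0}$.

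**Lemma S1.** *A regular $H_0$ has a neighborhood on which $H$ can be learned up to $G$ with the time, number of experiments and SPAM tolerance stated in Theorem 1. The experiments depend on $H_0$ only through constant factors in their number and maximal length.*

*Proof.* Fix $j$ and write $F=F_j(H)$. The measured signal is
$$s(k)=\operatorname{Tr}(OF^k\rho F^{-k})=\sum_{a,b}\rho_{ab}O_{ba}(z_a/z_b)^k .$$
Fix a ratio $\zeta=z_a/z_b$ with $a\ne b$. We isolate it with a Prony-type filter. By (R1) and (R2), there is a polynomial $q(z)=\sum_m q_mz^m$ of degree at most $d(d-1)$ that, for $H=H_0$, equals $1/(\rho_{ab}O_{ba})$ at $\zeta$ and vanishes at $1$ and at all other ratios. Put
$$y(k)=\sum_mq_ms(k+m)=\sum_{a',b'}\rho_{a'b'}O_{b'a'}\,q(z_{a'}/z_{b'})\,(z_{a'}/z_{b'})^k.$$
The coefficients of the last sum are continuous in $H$, and the ratios have modulus one. So for $H$ near $H_0$,
$$|y(k)-\zeta^k|\le\tfrac14\qquad\text{for every }k\ge0. \tag{S1}$$

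For $l=0,\dots,J$, estimate $y(2^l)$ to statistical error $1/8$ with failure probability $\delta'2^{-(J-l+1)}$. By Hoeffding's inequality, $O(\log(1/\delta')+J-l+1)$ experiments suffice at level $l$. In total this takes time $O(2^J\log(1/\delta'))$ and $O(J^2+J\log(1/\delta'))$ experiments.

A SPAM error $\eta$ adds at most $2\eta\sum_m|q_m|$, which is below $1/8$ for a small constant $\eta$. Hence, with probability at least $1-\delta'$, the estimates satisfy $|\hat y_l-\zeta^{2^l}|\le1/2$ for all $l$.

Choose any $\hat\zeta$ on the unit circle satisfying the same inequalities, and write $\hat\zeta/\zeta=e^{i\theta}$ with $|\theta|\le\pi$. Each $2^l\theta$ is within $\pi/3$ of $2\pi\mathbb Z$. Induction on $l$ gives $|2^l\theta|\le\pi/3$. Thus $|\hat\zeta-\zeta|\le2^{-J}\pi/3$.

Now let $\Psi(H)$ be the vector of all ratios, for all $j$. Since $\det F_j=1$, (R3) gives $\ker d\Psi_{H_0}=\mathcal T_{H_0}$. The restriction of $\Psi$ to the slice $H_0+\mathcal T_{H_0}^\perp$ is therefore bi-Lipschitz near $H_0$.

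The conjugation map from $G\times(H_0+\mathcal T_{H_0}^\perp)$ to $\mathcal H$ is a submersion at $(I,H_0)$. Every $H$ near $H_0$ can thus be conjugated to a point of the slice near $H_0$, without changing $\Psi$. So on a neighborhood of $H_0$,
$$\operatorname{dist}_G(H,H')\le C\|\Psi(H)-\Psi(H')\|.$$
Return any $\hat H$ in this neighborhood whose ratios agree with the estimates within the error bound. It suffices to take $2^J=\Theta(1/\epsilon)$ and $\delta'=\delta/(Nd^2)$. ∎

## II. Recovering the coefficients

Identify $(x,E)\in\mathbb C^{r+1}$ with $w=\sum_ax_aV_a-EI\in W$. Define
$$p_H(w)=\det(H+w),\qquad S=\{p_H=0\},\qquad S^\circ=\{w\in S:dp_H(w)\ne0\}.$$
Isospectral Hamiltonians have the same $p_H$, and hence the same smooth variety $S^\circ$.

The first derivatives of $p_H$ are linear combinations of $(d-1)$-minors. So $H+w$ has corank one on $S^\circ$, and its kernels form a line bundle $\mathcal L_H$ there.

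### A. The number $\kappa$

Let $W_s$ be the set of matrices of rank $s$ in $W$. Projecting $\{wv=0\}$ to $W$ gives
$$\kappa=\min\{s+\operatorname{codim}W_s:\ 0\le s<d,\ W_s\ne\emptyset\}. \tag{S2}$$

**Lemma S2.** *If $d\ge3$ and $r\ge2$, then $\kappa\ge3$. If $n,r\ge3$ and the controls are sums of single-qubit operators, then $\kappa\ge4$.*

*Proof.* The term $s=0$ in (S2) equals $r+1$. Since $I\in W$, each $W_s$ with $s<d$ has codimension at least one. For the first claim, it remains to exclude $\operatorname{codim}W_1=1$.

In that case $W_1$ defines a closed subset of $\mathbb P(W)$ containing a hypersurface, which meets every line through $[I]$. Every nonscalar Hermitian $A\in W$ would then have the form $aI+b|u\rangle\langle u|$. Applying this to $V_1$ and $V_2$ gives nonparallel unit vectors $u_1,u_2$ with
$$|u_1\rangle\langle u_1|-|u_2\rangle\langle u_2|\in W.$$
This operator has a positive, a negative and a zero eigenvalue. It is therefore not of that form, a contradiction.

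For the second claim, a nonscalar $w\in W$ can be written $a\otimes I+I\otimes w'$, with $a$ nonscalar on one qubit. In a suitable basis, $a$ has a nonzero off-diagonal entry. Then $w$ has an invertible block of size $d/2$. So every nonzero $w\in W$ has rank at least $d/2\ge4$. ∎

### B. Topology of the spectral hypersurface

We use the Lefschetz theorem with large fibers.

**Theorem S1** (Goresky and MacPherson [16, Part II, §1.1]). *Let $X$ be a smooth connected variety of dimension $D$, and let $\psi:X\to\mathbb P^M$ be algebraic, not necessarily proper. Let $\Lambda$ be a generic linear subspace of codimension $c$. Let $\phi(k)$ be the dimension of the set of points outside $\Lambda$ whose fiber has dimension $k$, with $\phi(k)=-\infty$ if there are none. Then $\pi_i(\psi^{-1}\Lambda)\to\pi_i(X)$ is an isomorphism for*
$$i<D-1-\sup_k\big[2k-D+\phi(k)+\min(\phi(k),c-1)\big].$$

The set of pairs of points of $X$ with the same image has dimension $D_2\ge2k+\phi(k)$ for every $k$. So the isomorphism holds for
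$$i<2D-D_2-c. \tag{S3}$$

**Proposition S1.** *Suppose $\kappa\ge3$. Outside a proper $G$-invariant algebraic subset $\mathcal B\subset\mathcal H$, the following hold.*

1. *$\dim(S\setminus S^\circ)\le r-3$.*
2. *$S^\circ$ is connected and simply connected.*
3. *If $\kappa\ge4$, then $H^2(S^\circ,\mathbb Z)\cong\mathbb Z$, with generator $c_1(\mathcal L_H)$.*

*Proof.* First take $H$ generic in $M_d(\mathbb C)$. The matrices of corank $k$ form a smooth variety of codimension $k^2$. By generic transversality, the translate $H+W$ is transverse to all these varieties. So $S^\circ$ is exactly the corank-one locus, and the corank-$k$ locus has dimension at most $r+1-k^2$. This proves 1.

Put $X=W\times\mathbb P^{d-1}$ and define
$$\psi:X\to\mathbb P^{2d-1},\qquad \psi(w,[v])=[v:wv].$$
The graphs $\Lambda_H=\{[v:-Hv]\}$ form a dense open chart of the Grassmannian of subspaces of codimension $d$. Their preimages are
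$$Z_H=\psi^{-1}(\Lambda_H)=\{(w,[v]):(H+w)v=0\}.$$
By Bertini's theorem, $Z_H$ is smooth of pure dimension $r$.

Here $D=r+d$. Two points $(w,[v])$ and $(w',[v'])$ have the same image exactly when $[v]=[v']$ and $(w-w')v=0$. Hence $D_2=(r+1)+(r+d-\kappa)$. Since $W$ is contractible, (S3) with $c=d$ gives
$$\pi_i(Z_H)\xrightarrow{\ \cong\ }\pi_i(\mathbb P^{d-1})\qquad\text{for }i<\kappa-1. \tag{S4}$$

The map $w\mapsto(w,\ker(H+w))$ identifies $S^\circ$ with an open subset of $Z_H$. Its complement has dimension at most
$$\max_{k\ge2}\,[(r+1-k^2)+(k-1)]=r-2.$$
Removing a subvariety of real codimension at least four from a manifold preserves $\pi_0$, $\pi_1$ and $\pi_2$. So (S4) gives 2.

If $\kappa\ge4$, the Hurewicz and universal coefficient theorems show that $S^\circ\to\mathbb P^{d-1}$ induces an isomorphism on $H^2$. Since $\mathcal L_H$ is the pullback of $\mathcal O(-1)$, this gives 3.

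The excluded complex matrices lie in a hypersurface, which cannot contain all Hermitian matrices. The three conclusions are unchanged by $H\mapsto UHU^\dagger+cI$ with $U\in G$ and $c\in\mathbb R$. Let $\mathcal B$ consist of those $H\in\mathcal H$ for which all these matrices lie in the hypersurface. This set is algebraic, proper and $G$-invariant. ∎

The following consequence of simple connectivity is standard.

**Lemma S3.** *On a smooth, connected, simply connected quasi-projective variety $Y$, every nowhere vanishing regular function is constant, and $c_1:\operatorname{Pic}Y\to H^2(Y,\mathbb Z)$ is injective.*

*Proof.* Choose a smooth projective compactification $\bar Y$ whose boundary is a divisor with components $D_i$. A nowhere vanishing regular function on $Y$ has a holomorphic logarithm. Its winding number around each $D_i$ is therefore zero. So it has no zeros or poles on $\bar Y$, and is constant.

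The map $\pi_1(Y)\to\pi_1(\bar Y)$ is onto. Hence $H^1(\bar Y,\mathcal O)=0$, and $c_1$ is injective on $\operatorname{Pic}\bar Y$.

Take a line bundle on $Y$ with $c_1=0$ and extend it to $\bar Y$. The kernel of $H^2(\bar Y,\mathbb Z)\to H^2(Y,\mathbb Z)$ is generated by the classes $[D_i]$. So the extension is isomorphic to some $\mathcal O(\sum a_iD_i)$, which is trivial on $Y$. ∎

### C. From line bundles to unitaries

Fix $H\notin\mathcal B$. Call $A(x)=A_0+\sum_ax_aA_a$ a *representation* if its coefficients are Hermitian $d\times d$ matrices and $\det(A(x)-E)=p_H(x,E)$. As before, it has a kernel line bundle $\mathcal L_A$ on $S^\circ$.

**Lemma S4.** *Let $A$ and $B$ be representations.*

1. *$\mathcal L_{A^{T}}\cong\mathcal L_A^*$.*
2. *Any $Q\in GL_d(\mathbb C[x])$ commuting with $A(x)$ is a constant scalar.*
3. *If $\mathcal L_A\cong\mathcal L_B$, then $B(x)=UA(x)U^\dagger$ for a constant unitary $U$.*

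*Proof.* On $S^\circ$, the adjugate of $A(x)-E$ has rank one. It annihilates the image of $A(x)-E$ and maps onto the kernel. It therefore identifies the cokernel line bundle with $\mathcal L_A$. The cokernel of the transpose is dual to the kernel, which proves 1.

For 2, $Q$ acts on $\mathcal L_A$ by a nowhere vanishing regular function. By Lemma S3 this is a constant $c$. Proposition S1(1) shows that $p_H$ is squarefree, so $A(x)$ has simple spectrum for generic $x$. For such $x$, $Q(x)$ acts as $c$ on an eigenbasis. Hence $Q=cI$.

For 3, consider the module
$$M_A=\mathbb C[x,E]^d\big/(A(x)-E)\,\mathbb C[x,E]^d .$$
It is annihilated by $p_H$, and on $S^\circ$ it is the cokernel line bundle. Division by $E-A(x)$ identifies it with $\mathbb C[x]^d$, with $E$ acting as $A(x)$. The same holds for $B$.

The projection $S\to\mathbb C^r$ is finite. So the image $\Sigma$ of $S\setminus S^\circ$ is closed and has codimension at least three. Pushing forward the isomorphism $M_A|_{S^\circ}\cong M_B|_{S^\circ}$ gives a regular invertible matrix $Q(x)$ on $\mathbb C^r\setminus\Sigma$ with
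$$Q(x)A(x)=B(x)Q(x).$$
Regular functions extend across $\Sigma$, so $Q$ and $Q^{-1}$ are polynomial.

Put $Q^\sharp(x)=Q(\bar x)^\dagger$. Hermiticity gives $AQ^\sharp=Q^\sharp B$, so $Q^\sharp Q$ commutes with $A$. By 2, $Q^\sharp Q=cI$.

For real $x$ this reads $Q(x)^\dagger Q(x)=cI$. Thus $c>0$, and the polynomial entries of $Q$ are bounded on $\mathbb R^r$. They are therefore constant, and $U=Q/\sqrt c$ is the required unitary. ∎

Similar uses of positivity to bound degrees are familiar from the theory of definite determinantal representations; see, for example, [17].

### D. Proof of Theorem 3

If $d=2$, then $G$ consists of phases. The spectra determine the length of the Bloch vector of $H$ and its projection onto the control directions. Since $r\ge2$, at most two Hamiltonians remain, which proves (a). Also $\kappa\le2$ by (S2), so (b) is vacuous.

Let $d\ge3$ and $H\notin\mathcal B$; Lemma S2 shows that Proposition S1 applies. Assign to each isospectral $H'$ the class $c_1(\mathcal L_{H'})$ in the countable group $H^2(S^\circ,\mathbb Z)$.

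If $H'$ and $H''$ receive the same class, Lemmas S3 and S4 give $H''(x)=UH'(x)U^\dagger$. Comparing coefficients shows that $U\in G$. So there are countably many isospectral orbits. By Lemma S4(2), their stabilizers are scalar, so each has dimension $\mu$.

Finitely many invariant polynomials separate the orbits of the compact group $G$. They map the isospectral set onto a countable semialgebraic set, which must be finite. This proves (a).

For (b), suppose first that $H'\notin\mathcal B$ as well. Then $c_1(\mathcal L_H)$ and $c_1(\mathcal L_{H'})$ both generate $H^2(S^\circ,\mathbb Z)\cong\mathbb Z$. Hence $\mathcal L_{H'}$ is isomorphic to $\mathcal L_H$ or to $\mathcal L_H^*$. By Lemma S4,
$$H'(x)=UH(x)U^\dagger\quad\text{or}\quad H'(x)=UH(x)^{T}U^\dagger .$$
For real $x$, the transpose of $H(x)$ is its complex conjugate. These are therefore the unitary and antiunitary cases. The converse is immediate.

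It remains to show that a generic $H$ has no isospectral partner in $\mathcal B$. Consider the semialgebraic set
$$\Gamma=\{(H,H'):H\notin\mathcal B,\ H'\in\mathcal B,\ p_H=p_{H'}\}.$$
By (a), its fibers over $H'$ have dimension at most $\mu$, so $\dim\Gamma\le\dim\mathcal B+\mu$. Every nonempty fiber over $H$ contains an orbit $G\cdot H'$, of dimension exactly $\mu$. The set of such $H$ thus has dimension at most $\dim\mathcal B<\dim\mathcal H$.

The last assertion of the theorem is Lemma S2. ∎

### E. The Jacobian and the proof of Theorem 1

We pass from finite fibers to a rank statement; the converse passage is used in [18].

The polynomial map $\Phi:H\mapsto p_H$ has locally constant rank at generic $H$. Its fiber there is locally a manifold with tangent space $\ker d\Phi_H$. By Theorem 3(a), this manifold has the same dimension as the orbit $G\cdot H$. Hence
$$\ker d\Phi_H=\mathcal T_H. \tag{S5}$$

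A polynomial that vanishes on $\mathcal A$ vanishes identically. So (S5) is also the common kernel of the differentials of the maps $H\mapsto p_H(x,\cdot)$ with $x\in\mathcal A$. At one generic $H$, select at most $d^2-1$ settings $x_j$ that already give this kernel. Rank is detected by a nonzero minor, so the same settings work for generic $H$.

For generic $H$, each $H(x_j)$ has simple spectrum and pairwise distinct gaps. Its eigenvalues and the coefficients of its characteristic polynomial are then related by a local diffeomorphism. This gives (R3) for $F_j=e^{-i\tau H(x_j)}$.

Condition (R2) is generic too. Indeed, each off-diagonal entry of a nonscalar Hermitian operator is a nonzero analytic function of the orthonormal basis. Let $\mathcal E$ be a proper algebraic set containing all these exceptions. Given $\mathcal K$, a sufficiently small $\tau$ gives (R1), so every point of $\mathcal K$ is regular.

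Cover $\mathcal K$ by finitely many neighborhoods from Lemma S1, and run its experiments with the largest of the resulting constants.

For small $\tau$, the channel of $F_1(H)$ depends continuously and injectively on $H\in\mathcal K$. Its inverse is uniformly continuous. Process tomography at constant precision therefore locates $H$ within a third of the Lebesgue number of the cover, and so identifies a neighborhood containing $H$. This step uses $O(\log(1/\delta))$ experiments with product Pauli states and measurements, and tolerates constant SPAM error.

The chosen neighborhood affects only the classical processing, so the protocol is non-adaptive. ∎

**The examples.** In the first row of the table, nested commutators give $\sum_j\gamma_j^k\sigma^\alpha_j$ for all $k\ge1$. In the second, they give $\sum_j(2j)^{2k}\sigma^x_j$. Vandermonde inversion, followed in the second case by a commutator with the gradient, yields generators of the full matrix algebra. So $G$ consists of phases in both cases.

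In the third row, the commutant has Catalan dimension by Schur–Weyl duality. In the last two rows, it is the diagonal algebra and $I\otimes M_{d/2}$ respectively.

## III. The total evolution time lower bound

We use the learning-tree form of the two-point method, as in [3,5], but track fidelity in place of total variation.

**Lemma S5.** *Suppose every allowed evolution of duration $t$ has propagators under $H$ and $H'$ satisfying $\|F-F'\|^2\le\alpha t$. Then distinguishing $H$ from $H'$ with success probability $2/3$ requires $T\ge1/(9\alpha)$.*

*Proof.* Purify the input of an experiment. The two output vectors have overlap at least $1-\alpha t/2$. So the outcome distributions of any measurement satisfy $\sum_i\sqrt{p_ip_i'}\ge1-\alpha t/2$.

We claim that the same overlap for the entire record is at least $1-\alpha T/2$. We may assume $\alpha T\le2$. Condition on the first outcome and use induction on the depth of the tree. The overlap is at least
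$$(1-\alpha t/2)\big(1-\alpha(T-t)/2\big)\ge1-\alpha T/2 .$$
Success requires total variation at least $1/3$, and hence overlap at most $\sqrt{8/9}\le1-1/18$. ∎

### A. Proof of Theorem 2(a)

Since $G$ is connected, it has a one-parameter subgroup $U_s=e^{isA}$ for which the polynomial $H\mapsto df_H(i[A,H])$ is not identically zero. Take $H_0$ outside its zero set, and put $H_s=U_sH_0U_s^\dagger$.

For any amplitudes $x(t)$, the propagator under $H_s$ is $U_sFU_s^\dagger$, where $F$ is the propagator under $H_0$. The two therefore differ by at most $2\|A\||s|$. By Duhamel's formula, they also differ by at most $2\|A\|\|H_0\||s|t$. Multiplying these bounds, Lemma S5 applies with $\alpha=O(s^2)$.

Choose $s=\Theta(\epsilon)$ with $|f(H_s)-f(H_0)|>2\epsilon$. An estimate of $f$ distinguishes the two Hamiltonians, so $T=\Omega(\epsilon^{-2})$. ∎

### B. Proof of Theorem 2(b): static fields

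Let $v_i$ be the eigenvalue of $V_1$ with multiplicity $m_i$, so that $\dim G=\sum_im_i^2$. Expand $p_H$ in principal minors of $H$, in an eigenbasis of $V_1$. The minors of size $j$ contribute a form of degree $d-j$ in $(x,E)$, divisible by
$$\prod_i(xv_i-E)^{\max(m_i-j,\,0)}.$$
Count the free coefficients for $j=1,\dots,d$, and subtract one for $\operatorname{Tr}H=0$. This gives
$$\operatorname{rank}d\Phi\le\frac{d(d+1)}2-\sum_i\frac{m_i(m_i-1)}2-1=(d^2-1)-\mu-g .$$

So through a generic $H_0$ there passes an isospectral manifold of dimension at least $\mu+g$. Since $g>0$, it contains a smooth curve $H_s$ whose velocity at $s=0$ is not in $\mathcal T_{H_0}$. Then $\operatorname{dist}_G(H_s,H_0)=\Theta(|s|)$.

Next, for generic $H_0$, the level spacings of $H_0(x)$ are at least some $\Delta>0$ for all real $x$. Degenerate Hermitian matrices have codimension three, so the line $H_0+\mathbb RV_1$ generically misses them. As $|x|\to\infty$, the eigenvalues are $xv_i+e+o(1)$, where $e$ ranges over the eigenvalues of $H_0$ compressed to the $i$th eigenspace of $V_1$. These compressions generically have simple spectrum.

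Let $u$ be a unit eigenvector of $H_s(x)$ with eigenvalue $E$. Then $\|(H_0(x)-E)u\|\le\|H_s-H_0\|$, and $E$ is also an eigenvalue of $H_0(x)$. The corresponding rank-one eigenprojections therefore differ by at most $\|H_s-H_0\|/\Delta$. Together with Duhamel's formula, this gives
$$\big\|e^{-itH_s(x)}-e^{-itH_0(x)}\big\|\le\|H_s-H_0\|\min(t,d/\Delta).$$
Lemma S5 applies with $\alpha=O(s^2)$. Taking $s=\Theta(\epsilon)$ gives $T=\Omega(\epsilon^{-2})$. ∎

### C. Proof of Theorem 2(b): switched fields

Fix amplitudes $x\ne x'$, and put $A=H(x)$ and $B=H(x')$. By the Specht–Pearcy theorem [19], applied to $A+iB$, the traces of words in $A,B$ of length at most $k=2d^2$ determine the pair up to simultaneous unitary conjugation.

A unitary relating two such pairs fixes $V_1=(A-B)/(x-x')$, so it lies in $G$. The fibers of the trace map are thus exactly the $G$-orbits. By the constant rank theorem, its differential has kernel $\mathcal T_{H_0}$ at generic $H_0$.

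Consider the control sequences
$$F_{\mathbf t}=e^{-it_1A}e^{-it_2B}\cdots e^{-it_{2k-1}A}e^{-it_{2k}B}.$$
Every word of length at most $k$ is a nonzero multiple of a Taylor coefficient of $F_{\mathbf t}$ at $\mathbf t=0$.

For generic $H_0$ and small $\tau>0$, conditions (R1) and (R2) hold at $\mathbf t=(\tau,0,\dots,0)$. They therefore hold on a nonempty open set of positive durations.

Suppose a direction in $\mathcal H$ annihilates the differential of $\operatorname{Tr}F_{\mathbf t}$ throughout this set. By analyticity in $\mathbf t$, it annihilates the differential of the trace of every such word, so it lies in $\mathcal T_{H_0}$. Finitely many of these sequences therefore satisfy (R3).

Their powers are implemented by periodic switching. Lemma S1 gives total evolution time $O(\epsilon^{-1})$. ∎
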